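\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\dH}{\delta_{\mathrm{HAC}}}
\newcommand{\dN}{\delta_{\mathrm{NN}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Centroid-Linkage Clustering Is Complete for\\ Dynamic Nearest-Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Centroid-Linkage Hierarchical Agglomerative Clustering (HAC) is known to reduce to dynamic approximate nearest-neighbor search. We prove the converse. For every small constant $\eps$, any $N$-step program that uses $(1+O(\eps))$-approximate dynamic nearest-neighbor search in $O(\log N)$ dimensions can be compiled into $N^{1+O(\eps)}$ points, so that \emph{every} $(1+\eps)$-approximate dendrogram of the points records an execution of the program. Hence HAC can beat the $n^{2-\Theta(\eps)}$ running time given by locality-sensitive hashing if and only if all such programs can.

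The same construction shows that $(1+\eps)$-approximate Centroid-Linkage HAC needs parallel depth $n^{1-O(\eps)}$ unless every sequential algorithm has a polynomial parallel speedup. Unconditionally, maintaining the dendrogram takes $n^{1-O(\eps)}$ changes per point update.
\end{abstract}

\section{Introduction}

Centroid-Linkage HAC starts from $n$ singleton clusters in Euclidean space and repeatedly merges the two clusters with the closest centroids. Its $c$-approximate version may merge any two clusters whose distance is at most $c$ times the minimum. Bateni, Dhulipala, Fletcher, Gowda, Hershkowitz, Jayaram and {\L}\k{a}cki~\cite{centroid} gave the first subquadratic algorithm for it. Their work places the problem between two others. It is at least as hard as approximate \emph{closest pair}, which is its first step. It is no harder than $\tilde O(n)$ operations on a data structure for \emph{dynamic approximate nearest-neighbor search} (ANNS), where each operation may depend on earlier answers.

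For $c=1+\eps$ the known bounds for these two problems are far apart. Closest pair can be solved in time $n^{2-\Omega(\eps^{1/3}/\log(1/\eps))}$ by the polynomial method~\cite{acw,valiant}, which handles all points in one batch. Queries that arrive one at a time are answered by locality-sensitive hashing (LSH) in total time $n^{2-\Theta(\eps)}$. This is optimal for hashing-based methods~\cite{alrw}, and we know of no better bound by any method.

Which of the two problems does HAC resemble? There are reasons to expect closest pair. The queries made by HAC are special, being averages of the input points. An approximate algorithm may also reorder its merges, and for average linkage on graphs this freedom suffices to perform them in large batches~\cite{parhac}. In this paper we show that neither fact helps.

\paragraph{Contribution 1: HAC Is Complete for Dynamic ANNS.}
A \emph{$c$-ANNS program} is a word-RAM program that may insert, delete and query points of logarithmic dimension in $c$-approximate ANNS data structures, at unit cost (Definition~\ref{def:program}). It may compute each point in any way from the previous answers. Our main result is that one HAC instance runs any such program.

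\begin{theorem}[Completeness of Centroid HAC]\label{thm:main}
There are absolute constants $K,\eps_0>0$ such that the following holds for every fixed $0<\eps\le\eps_0$, every $(1+K\eps)$-ANNS program and all large $N$. Given an input on which the program takes at most $N$ steps, one can compute in randomized time $N^{1+K\eps}$ a set $P$ of $n\le N^{1+K\eps}$ points with dimension $O(\log n)$ and aspect ratio $\poly(n)$. With probability at least $1-1/N$, from every $(1+\eps)$-approximate Centroid-Linkage dendrogram of $P$ one can read, in time $\tilde O(n)$, the output of an execution of the program.
\end{theorem}

Write the best running time of $(1+\eps)$-approximate HAC in logarithmic dimension as $n^{2-\dH(\eps)}$. Write the best time for executing $(1+\eps)$-ANNS programs on an ordinary RAM as $N^{2-\dN(\eps)}$. Together with the reduction of~\cite{centroid}, Theorem~\ref{thm:main} gives (Corollary~\ref{cor:exp})
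\[
\dH(3\eps)\ge\dN(\eps)\qquad\text{and}\qquad \dN(K\eps)\ge\dH(\eps)-2K\eps .
\]
So either LSH gives the right order of savings for HAC, or it can be beaten in every algorithm that uses dynamic ANNS in logarithmic dimension. In particular, HAC matches the closest-pair bound above if and only if all these algorithms do. For algorithms that only store and query input points, the restriction on dimension is removed by a random projection~\cite{jl}.

\paragraph{Contribution 2: Almost No Parallel Speedup.}
Bateni et al.~\cite{centroid} asked for an efficient parallel algorithm. For small $\eps$ we show that even depth $n^{1-2K\eps}$, with arbitrary polynomial work, would give every sequential algorithm a polynomial parallel speedup (Corollary~\ref{cor:depth}). That would, for instance, break time-lock puzzles~\cite{rsw}.

\paragraph{Contribution 3: No Efficient Dynamic Maintenance.}
We show unconditionally that maintaining a $(1+\eps)$-approximate dendrogram under insertions and deletions of points takes $n^{1-O(\eps)}$ amortized changes per update (Corollary~\ref{cor:dynamic}).

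\medskip
The proof has to overcome three obstacles. First, polynomial aspect ratio leaves only $O(\log n)$ distinguishable distance scales, so distances cannot put $N$ steps in order. We instead make all available merges interchangeable. Whichever one the algorithm picks creates a cluster that is forced down a binary tree of exhaustible supplies of points, and the $i$th such cluster ends up at the $i$th step of the computation.

Second, a centroid moves only by gaining weight, and weight is paid for in input points. Doubling the weight at each level of the tree would square the size of the instance. We steer a cluster with points of relative weight $O(\eps)$, so that the whole descent costs a factor $N^{O(\eps)}$.

Third, there are too many possible queries to place them all in the input. We assemble each query at run time as an average of distant clusters. Each of them carries a short block of the query at a large amplitude, and they are arranged so that every merge is short.

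Theorem~\ref{thm:main} is a reduction and gives no unconditional lower bound on sequential time. It is also purely asymptotic: $\eps_0$ is very small, and the constants that depend on $\eps$ are very large.

\subsection{Related Work}

The closest earlier result is due to Bateni et al.~\cite{lowdim}. They gave parallel algorithms in low dimension and proved that $(1+1/n^7)$-approximate Centroid-Linkage HAC in $\R^n$ is hard for the comparator circuit class $\mathsf{CC}$. In comparison, our approximation factor is a constant, our dimension is logarithmic, and we simulate general computation, including the nearest-neighbor calls, with nearly linear blow-up. Parallel and fine-grained hardness is also known for exact HAC on graphs~\cite{gk,parhac,hardhac}. For dynamic HAC on graphs there are conditional lower bounds~\cite{tds} and practical approximate algorithms~\cite{dynhac}. Ruling out polynomial speedups by size-efficient reductions is the idea behind strict $\mathsf P$-completeness~\cite{condon,reinhardt}.

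Reductions \emph{from} HAC to dynamic proximity problems appear in~\cite{eppstein,ach,centroid}; see~\cite{ahko} for recent work on ANNS under adaptive queries. Known conditional lower bounds on the time for approximate Centroid-Linkage HAC are inherited from closest pair~\cite{rubinstein,km}, so they cannot distinguish the two problems.

Our steering mechanism resembles sequence recall in associative memories~\cite{sk}. Section~\ref{sec:programs} combines standard tools: shifted grids~\cite{chan}, probing of nearby cells~\cite{panigrahy}, and quantized Gaussian projections~\cite{diim,boufounos}.

\section{Preliminaries}

We write $D(x,y)=\|x-y\|$ for Euclidean distance, and logarithms are in base 2. Throughout, $\eps>0$ is a sufficiently small constant and input sizes are sufficiently large. From now on $O(\cdot)$ hides only absolute constants. The notation $O_*(\cdot)$, like $\poly$ and $\polylog$, may also depend on $\eps$, on the program, and on the constant $C$ below.

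We use one fact about small-bias spaces~\cite{nn}. For every constant $\eta>0$ and every $M$ there are $M$ vectors in $\{\pm1\}^L$, with $L\le \eta^{-O(1)}\log M$, whose pairwise inner products are at most $\eta L$ in absolute value. Each of them is computable in time $\polylog(M)$.

\subsection{Formal Description of Centroid-Linkage HAC}

We identify a cluster with its centroid and call its size its \emph{weight}. Merging two clusters replaces them by their weighted average. A run is \emph{$c$-approximate} if each merged pair is at distance at most $c$ times the current minimum. The \emph{dendrogram} is the binary tree of all clusters formed. It need not record the order of the merges.

It is convenient to design instances with positive integer weights and very many coordinates. Call a run on such an instance \emph{loose} if, whenever the minimum squared distance is $\Delta\le1$, the merged pair has squared distance at most $\Delta+3\eps$. The following routine lemma is proved in Appendix~\ref{app:realize}.

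\begin{lemma}\label{lem:realize}
Consider weighted points in $\R^d\times\R^{M}$ with total weight $n$, pairwise distances at least $1$ and norms $O_*(1)$. Suppose that $d=O_*(\log n)$, that $M\le\poly(n)$, and that each point has $O_*(1)$ nonzero coordinates in $\R^M$. In $\tilde O(n)$ work and $\polylog(n)$ depth we can replace each point of weight $w$ by $w$ distinct unweighted copies, with $O_*(\log n)$ integer coordinates of $O(\log n)$ bits each, so that the following holds. Every $(1+\eps)$-approximate run first merges the copies of each point and then performs a loose run on the weighted points.
\end{lemma}

\subsection{Programs and Circuits with Dynamic Nearest-Neighbor Search}

\begin{definition}[ANNS Program]\label{def:program}
A \emph{$c$-ANNS program} is a deterministic word-RAM program with words of $C\log N$ bits and an input of at most $N$ words, for some constant $C$. It can maintain any number of sets of points, each point having at most $C\log N$ integer coordinates of one word each. In one step it can insert a point into a set, delete a point, or query a nonempty set $S$ with a point $u$. A query returns some $v\in S$ with $D(u,v)\le c\cdot\min_{x\in S}D(u,x)$. An \emph{execution} is a run with any such answers. The program \emph{takes at most $N$ steps} if every execution does.
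\end{definition}

The answers may depend on the whole input and on the whole history, so this is the fully adaptive setting. We pass from programs to HAC through the following model.

\begin{definition}[Store Circuit]
A \emph{store circuit} of dimension $d$ is a topologically ordered sequence of gates, numbered $0,\dots,T-1$, with access to an initially empty set called the \emph{store}. Each wire joins one gate to one later gate. There are three kinds of gates.
\begin{enumerate}
\item A \textbf{NAND} gate has at most two input wires and at most two output wires. With no inputs its value is $0$.
\item An \textbf{insert} gate $\tau$ reads $d$ wires as a vector $v_\tau\in\{\pm1\}^d$ and adds $\tau$ to the store.
\item An \textbf{extract} gate $\tau$ reads $v_\tau\in\{\pm1\}^d$, removes some $\sigma$ from the store, and outputs the bits of $\sigma$. The store must be nonempty at this time.
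\end{enumerate}
An evaluation has \emph{slack $\gamma$} if every extract gate picks a $\sigma$ for which $\langle v_\tau,v_\sigma\rangle$ is within $\gamma d$ of its maximum over the store.
\end{definition}

Constants and larger fan-out are built from NAND gates in the usual way.

\section{Steering a Centroid}\label{sec:steer}

In this section we show how to make a cluster follow a branching script, while its weight grows by a factor of only $1+O(\eps)$ per step. Set
\[
\theta=10^7\eps,\qquad \kappa=10^{-3}.
\]

\subsection{Construction Description}

A \emph{chain} is a sequence of at least three weighted points called \emph{beads}. A chain is either a \emph{starter} or a member of a \emph{bin}. Each starter comes with a pair of points called its \emph{spark}. Each chain in a bin has \emph{priority} $1$ or $2$, and its first bead is called a \emph{head}.

A chain may \emph{call} a bin, and then its last bead is a \emph{caller}. A chain that calls no bin may contain up to two \emph{erasers}. These are beads other than the first two and the last, and each has some head as its \emph{target}. No head is the target of more than two erasers.

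\paragraph{Prescribed behavior.}
When the two points of a spark merge, we call the resulting cluster an \emph{agent}. The agent should absorb the beads of its starter in order. After absorbing a caller, it should absorb any remaining head of highest priority in the called bin, and continue along that head's chain. After absorbing an eraser, it should absorb the target, which we then call \emph{erased}, and resume its own chain. It is \emph{finished} at the end of a chain that calls no bin.

In all our uses the following conditions hold as long as agents behave as prescribed, even if some are stopped early. A called bin has a remaining head, and no agent calls a bin twice. When an eraser is absorbed, its target is still present and lies in a bin that this agent has not called. An agent that reaches a bead $y$ by following $y$'s own chain has a weight $W(y)$ that is known in advance. An agent that erases $y$ weighs at least $W(y)$.

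\paragraph{Coordinates.}
There are three groups of coordinates: \emph{position}, \emph{signal} and \emph{private} coordinates. Each bead $y$ has a position $\lambda(y)$. Positions may be chosen freely, provided that heads, callers and erasers have position $0$ and that consecutive beads of a chain have positions within $\theta^3$. Each bead also has a signal vector $s(y)$, whose nonzero entries are as follows.
\begin{itemize}
\item Every two consecutive beads share a \emph{link} signal. Its entry is $1$ in the later bead. In the earlier bead it is $47$ if that bead is a head, and $50$ otherwise. The first bead of a starter also has entry $1$ on a link $\ell$ from its spark.
\item Every bin has a signal, with entry $1$ in each of its callers. In each of its chains, of priority $h$ say, the entry is $h$ in the head and $-(1+h)$ in the second bead.
\item Every eraser shares an \emph{erase} signal with its target, with entry $5$ in both.
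\end{itemize}
Thus $\|s(y)\|^2\le3000$. Let the \emph{penalty} $\pi(y)$ be $0$ for heads and $30$ for all other beads. Each bead $y$ has its own private coordinate $e_y$. We give it weight $\lfloor\theta W(y)\rfloor$ and place it at
\begin{equation}\label{eq:bead}
\lambda(y)+\kappa s(y)+\rho(y)e_y,\qquad\text{where}\quad \rho(y)^2=0.8-\kappa^2\|s(y)\|^2+2\kappa^2\theta\,\pi(y)\ \ge\ 0.797 .
\end{equation}
If a starter begins with the bead $y$, its spark consists of the two points $\lambda(y)+50\kappa\theta\ell\pm e'/2$, where $e'$ is a position coordinate used nowhere else. Each has weight $\lceil\theta^{-2}\rceil$.

\subsection{Construction Analysis}

\begin{lemma}\label{lem:steer}
Suppose an agent has behaved as prescribed so far.
\begin{enumerate}
\item Its position is within $2\theta^2$ of the position of the last bead it absorbed (initially, of the first bead of its starter). Its signal and private parts have squared norm $O(\theta)$.
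\item If it is not finished, every bead prescribed for the next step is at squared distance at most $0.81$ from it. Every other remaining bead is farther than each of these by more than $3\eps$ in squared distance.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the agent as $p+\kappa S+\nu$, the sum of its position, signal and private parts. Since it weighs at least $\theta^{-2}$, a newly absorbed bead of its own chain makes up a share between $\theta-2\theta^2$ and $\theta$ of its weight. An erased head makes up a share of at most $\theta$.

The bound on $p$ follows by induction from $(1-\theta/2)(2\theta^2+\theta^3)\le2\theta^2$. Erasing a head only moves $p$ toward $0$, which is the position of both the eraser and the head. A bead absorbed $j$ chain steps ago has share at most $\theta(1-\theta/2)^j$. At most two heads are erased, since a chain with erasers is the agent's last. The spark contributes to $S$ like a bead of share at most $\theta$. So the squares of the shares sum to $O(\theta)$. Each signal or private coordinate occurs in at most three absorbed beads, which gives $A:=\kappa^2\|S\|^2+\|\nu\|^2=O(\theta)$. This proves the first part.

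By~\eqref{eq:bead}, the squared distance from the agent to a remaining bead $y$ is
\begin{equation}\label{eq:score}
0.8+A+\|p-\lambda(y)\|^2-2\kappa^2\theta\cdot\mathrm{score}(y),\qquad\text{where}\quad \mathrm{score}(y)=\langle S/\theta,s(y)\rangle-\pi(y).
\end{equation}
Call the entries of $S/\theta$ \emph{levels}. We state levels and scores up to an additive $O(\theta)$. Among the signals that occur in remaining beads, only the following can have nonzero level.
\begin{itemize}
\item The link leaving the most recent bead of the current chain, or leaving the spark, has level $47$ or $50$ according to its entry there.
\item A bin has level $1$ just after it is called, and $1+h$ after a head of priority $h$ is absorbed. The second bead of the chain then returns the level to $O(\theta)$, and it only shrinks afterwards.
\item The erase signal of an eraser that was just absorbed has level $5$.
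\item An erase signal of an absorbed head has level in $[0,5]$. The link leaving an erased head has level in $[0,47]$. A bin containing erased heads has level in $[0,4]$.
\end{itemize}
No bead is more than one of a second bead in a bin's chain, a caller and an eraser. So a bead that is not a head, and whose incoming link has level zero, scores at most $25-30<0$. The bead following an erased head scores at most $47-30=17$. A head scores its priority times the level of its bin, plus $25$ if it is the target of the eraser just absorbed. This gives the following table, where $h$ is the priority of the chain being entered. In the first two rows no head has been erased yet.
\begin{center}
\begin{tabular}{lcc}
\toprule
Last absorbed & Score of a prescribed bead & Score of any other bead\\
\midrule
a caller & $h$ & $\le h-1$\\
the head of the current chain & $47-(1+h)^2-30\ge8$ & $\le6$\\
an eraser & $\ge25$ & $\le20$\\
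anything else, or nothing & $50-30=20$ & $\le17$\\
\bottomrule
\end{tabular}
\end{center}
In every case a prescribed bead wins by at least $1/2$, and it has $\|p-\lambda(y)\|\le3\theta^2$. By~\eqref{eq:score} its squared distance is $0.8+O(\theta)$. Every other bead is farther by at least $\kappa^2\theta-9\theta^4=10\eps-9\theta^4>3\eps$.
\end{proof}

\section{Evaluating Store Circuits with Centroid-Linkage HAC}\label{sec:circuits}

The main theorem of this section is that approximate HAC evaluates store circuits.

\begin{theorem}[Reduction of Store Circuits to Centroid HAC]\label{thm:circuit}
Given a store circuit with $T$ gates and dimension $d\le C\log T$, we can compute $n\le T^{1+O(\eps)}$ points in dimension $O_*(\log n)$ with $O(\log n)$-bit integer coordinates. Every $(1+\eps)$-approximate dendrogram of these points determines the values of all NAND gates in some evaluation with slack $O(\eps)$. The construction and the decoding are deterministic, and take $\tilde O(n)$ work and $\polylog(n)$ depth.
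\end{theorem}

\subsection{Construction Description}

The instance carries out a list of \emph{tasks}, with one agent for each task. We first describe how the store is represented and how vectors are assembled, and then the tasks and the mechanism that orders them.

\paragraph{The store.}
Let $\mu=0.01$ and $r=\lceil1/\eps\rceil$. Write a gate number $\tau$ with $r$ digits $\tau_1,\dots,\tau_r$ in base $2^{\lceil(\log T)/r\rceil}\le2T^\eps$. The position space contains a copy of $\R^d$, in which we represent a vector $v$ by $\phi(v)=\mu v/\sqrt d$. The symbols $a$, $a'$, $f_{j,i}$ and $e_\bullet$ below denote distinct further basis vectors of the position space.

Each insert or extract gate $\tau$ will create a cluster near a point $x_\tau$. We call this cluster a \emph{token} for an insert gate and a \emph{query} for an extract gate:
\begin{align*}
\text{token:}\qquad x_\tau&=2a+\sqrt{0.72}\,e_\tau+\frac{\mu}{\sqrt r}\sum_{j=1}^r f_{j,\tau_j}+\phi(v_\tau),\\
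\text{query:}\qquad x_\tau&=2a+0.3a'+0.3e_\tau+\phi(v_\tau).
\end{align*}
For each extract gate $\tau$, the input contains a \emph{marker} $z$ for each digit index $j$ and digit value $i$, and one \emph{sink} $z$:
\begin{align*}
\text{marker $(j,i)$:}\qquad &2a-0.3a'+0.1e_\tau+\sqrt{0.53}\,e_z+\mu f_{j,i},\\
\text{sink:}\qquad &2a-0.3a'+0.1e_\tau+\sqrt{0.53+\mu^2-\mu^2/(2\sqrt r)}\;e_z .
\end{align*}
Markers and sinks are called \emph{fixtures}. The query will merge with a nearby token $\sigma$ into a cluster that we call a \emph{pair}. The pair will absorb the $r$ markers that spell $\sigma$ and then merge into the sink.

\paragraph{Assembling a vector.}
Split the $d$ coordinates into $t=O_*(1)$ blocks, with $t\ge2$, each of length at most $\eps\log T$. The following function tells us how to average single blocks into a whole vector.

\begin{lemma}\label{lem:F}
For all large multiples $m$ of $t$ there is a function $F:\{0,1\}^m\to[0,m]^t$ such that each $F(\omega)$ has at most one nonzero entry, flipping one bit of $\omega$ changes each entry by at most $1$, and every entry has mean $1$ over uniform $\omega$.
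\end{lemma}

\begin{proof}
Split the bits into $t$ groups of $k=m/t$ bits, with sums $S_1,\dots,S_t$. Let $G_i=\max(0,S_i-\max_{j\ne i}S_j)$. The first two properties hold for $G$. By symmetry all $G_i$ have the same mean. By the central limit theorem, with probability bounded below independently of $k$ we have $S_1\ge k/2+\sqrt k$ while all other sums are at most $k/2$. So the mean is at least $1$ for large $k$. Divide $G$ by it.
\end{proof}

Fix such an $m=O_*(1)$ with $2^{-m}\le\theta^4$. Each insert or extract gate $\tau$ gets a complete binary tree of height $m$, with leaves indexed by their paths $\omega\in\{0,1\}^m$. Each node $u$ has a \emph{site} $z(u)$. The root has site $x_\tau-\phi(v_\tau)$, which does not depend on $v_\tau$. If the children of $u$ have height $j$, their sites are
\[
z(u)\pm g_je_u,\qquad\text{where}\quad g_j^2=0.225-2^{-j}/8 .
\]
Leaf $\omega$ is responsible for the block $i(\omega)$ on which $F(\omega)$ is nonzero, or for block $1$ if $F(\omega)=0$.

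\paragraph{Routes.}
Each chain $I$ has its own position coordinate $e_I$. The positions of its beads follow a polygonal route in steps of at most $\theta^3$, visiting each corner. A starter goes from $2e_I$ to $0$. A chain \emph{retires} by going from $0$ to $2e_I$. A \emph{trip to $z$} is the route
\[
0\ \to\ 2e_I\ \to\ z+2e_I\ \to\ z+e_I/2 .
\]

\paragraph{Tasks.}
Each task is a bin. Each wire is represented by one head, and the wire has value $1$ if that head is erased. There are three kinds of tasks.
\begin{enumerate}
\item A \emph{gate task} evaluates a NAND gate. For each input wire it has a chain of priority $2$, whose head represents that wire. Each of these chains erases the heads of the output wires and retires. There is also one chain of priority $1$, which only retires. So the outputs are erased unless all inputs were.
\item A \emph{leaf task} builds a leaf $\omega$ of the tree of gate $\tau$. It has a chain of priority $1$ for each sign pattern $w$ of block $i=i(\omega)$, where $w$ is padded with zeros to length $d$. This chain makes a trip to $z(\omega)+F_i(\omega)\phi(w)$ and ends there. Its head represents a wire that is $1$ exactly when block $i$ of $v_\tau$ differs from $w$. We add NAND gates to compute these wires, so exactly one head remains.
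\item A \emph{probe task} tests marker $(j,i)$ of an extract gate. It has one chain, which makes a trip to the marker, returns along the same route, erases the head of a wire, and retires. If the marker is still present, it will absorb the agent on the way. So the wire will be $1$ exactly when $\sigma_j=i$. We add NAND gates that compute the bits of $\sigma$ from these wires.
\end{enumerate}
We list the tasks in the order of the circuit. The leaves of each tree are listed consecutively from left to right, followed by the probes of that gate. We pad the list with unconnected NAND gates so that its length $T'\le T^{1+2\eps}$ is a power of two.

\paragraph{The clock.}
Make the tasks the leaves of a complete binary tree of bins. An internal bin at depth $j$ has $T'/2^j$ chains, each of three beads at position $0$. Half of them have priority $2$ and call the left child. The other half have priority $1$ and call the right child. There are $T'$ starters of equal length, and all of them call the root.

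Suppose agents run one at a time as prescribed. Each internal bin sends the first half of its visitors left and the second half right. Hence the $i$th agent reaches the $i$th task, whichever sparks and heads are chosen. The weight of an agent in the clock depends only on its depth, and every agent calls its task at the same weight
\[
W^*=O_*\big((1+\theta)^{3\log T'}\big)\le T^{O(\eps)} .
\]
One chain is run per task, and it erases only distinct heads of later tasks, which no other task erases. So the conditions of Section~\ref{sec:steer} hold.

\paragraph{Remaining weights.}
A marker weighs $\lceil\theta^{-2}\rceil$ times the largest weight that a probing agent can reach. We pad all leaf chains with beads at position $0$ to a common length, so that all leaves end with the same weight, at least $r\theta^{-2}$ times that of a marker. In particular, all tokens and queries weigh the same. A sink weighs $\lceil\theta^{-2}\rceil$ times the total weight of a pair and $r$ markers.

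Every chain has $O_*(1)$ beads and every point has weight $O_*(W^*)$. There are $T^{1+O(\eps)}$ chains and fixtures, so the total weight is $n\le T^{1+O(\eps)}$.

\subsection{Construction Analysis}

We call fixtures, tree nodes and pairs \emph{store clusters}, and give each an \emph{ideal position}. For a fixture this is its initial location. For a leaf it is the end of its trip, and for any other non-root node it is the average over the leaves below. For a root it is $x_\tau$, and for a pair it is $(x_\tau+x_\sigma)/2$.

The ideal position of a non-root node $u$ of height $j$ is the sum of three mutually orthogonal vectors. They are the site $z(u)$, a vector $\phi_u\in\R^d$, and the average of $2^j$ distinct vectors $e_I/2$, which has squared norm $2^{-j}/4$. By Lemma~\ref{lem:F}, and since the blocks have disjoint supports, siblings $u,u'$ satisfy $\|\phi_u-\phi_{u'}\|\le\mu$. The same lemma shows that the part in $\R^d$ averages to $\phi(v_\tau)$ over all leaves. So the average of all leaves' ideal positions is within $2^{-m/2}/2\le\theta^2/2$ of $x_\tau$.

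Suppose the run has gone as described so far. By Lemma~\ref{lem:steer} and our choice of weights, every store cluster has position within $4\theta^2$ of its ideal position. Its signal and private part is a convex combination of zero and those of agents, so it has squared norm $O(\theta)$. Therefore, if two store clusters have ideal squared distance $\Delta$, then
\begin{equation}\label{eq:ideal}
\text{their squared distance is $\Delta\pm O(\theta)$ if $\Delta\le2$, and at least $2-O(\theta)$ otherwise.}
\end{equation}
We begin by computing the ideal distances.

\begin{lemma}\label{lem:ideal}
Ideal squared distances satisfy the following.
\begin{enumerate}
\item Two fixtures are at least $1.06$ apart. Each of the values below is correct up to an additive term in $[0,0.001]$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & (another) token & fixture of its own gate & fixture of another gate\\
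\midrule
token & $1.44$ & -- & $1.35$\\
query & $0.90$ & $0.93$ & $0.99$\\
pair & $0.945$ & $0.915$ & $0.945$\\
\bottomrule
\end{tabular}
\end{center}
\item A non-root node is between $0.9$ and $0.901$ from its sibling. It is at least $1.125$ from the sibling of any proper ancestor, and at least $1.06$ from every earlier token and every fixture.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is a direct calculation with $\mu=0$. The terms involving $\mu$ add between $0$ and $10\mu^2=0.001$.

For the second part, let $u$ have height $j$, and let $u'$ be the sibling of its ancestor of height $i\ge j$. Leaving out the coordinates in $\R^d$, their squared distance is
\[
4g_i^2+\sum_{k=j}^{i-1}g_k^2+\frac{2^{-j}}4+\frac{2^{-i}}4=0.9+0.225\,(i-j).
\]
For siblings, the omitted coordinates add at most $\mu^2$. Against a token or fixture, the coordinates counted in the table contribute at least $0.9$. The coordinate that separates the two children of the root contributes a further $g_{m-1}^2\ge0.1625$.
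\end{proof}

Next we rule out all unwanted merges that involve other kinds of clusters. An agent is \emph{moving} until it is finished or absorbed by a marker.

\begin{lemma}\label{lem:separate}
Suppose the run has gone as described so far.
\begin{enumerate}
\item Take two clusters, neither of them moving, that are not both store clusters and are not the two points of one spark. Their squared distance is at least $1.04$.
\item A moving agent is at squared distance at least $0.89$ from every cluster other than the beads and the marker it probes, if any.
\end{enumerate}
\end{lemma}

\begin{proof}
No other cluster uses the private coordinate of a remaining bead $y$. This coordinate contributes at least $0.797$ to every squared distance from $y$, which settles the case of two beads. A spark point gets another $1/4$ from its coordinate $e'$.

Now compare a remaining bead $y$ of chain $I$ with a store cluster. Either $\lambda(y)$ lies on the segment from $0$ to $2e_I$, or its $e_I$-coordinate is at least $1/2$. The ideal position of the store cluster has $a$-coordinate $2$. Its $e_I$-coordinate is $0$, because $I$ has not been completely absorbed. In both cases the squared distance is at least $0.797+1/4-O(\theta^2)\ge1.04$.

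A spark point or retired agent of a chain $J$ has $e_J$-coordinate $2\pm O(\theta^2)$. Every other cluster has $e_J$-coordinate $O(\theta^2)$, apart from that spark's other point and the beads of its starter. This completes the first part, and proves the second part for sparks and retired agents.

It remains to compare an agent moving along $I$ with a store cluster. On the segment from $0$ to $2e_I$ they differ by about $2$ in the coordinate $a$. On the second segment of a trip they differ by about $2$ in the coordinate $e_I$. On the last segment, the ideal distance is smallest at the endpoint $z+e_I/2$. For a leaf task, this endpoint is the ideal position of the leaf, and the nodes of its tree that are present are left siblings of the leaf or its ancestors. So the ideal squared distance is at least $0.9$ by Lemma~\ref{lem:ideal}. For a probe task the only store clusters present are tokens and fixtures. All of them except the probed marker are at ideal squared distance at least $1.06$ from $z$. The agent is within $2\theta^2$ of its route, so the claim follows.
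\end{proof}

We can now follow the run.

\begin{lemma}\label{lem:run}
Every loose run begins by carrying out all $T'$ tasks in order, as described. The resulting evaluation has slack $O(\eps)$.
\end{lemma}

\begin{proof}
We use induction on the number of tasks. Between tasks, the store clusters are fixtures, tokens, and left children waiting for their siblings. By~\eqref{eq:ideal} and Lemmas~\ref{lem:ideal} and~\ref{lem:separate}, the two points of each remaining spark are at squared distance $1$, and any other two clusters are at squared distance at least $1.04$. So the next merge creates an agent. Each further merge of the task is made at squared distance at most $0.92$. Hence no other spark can merge in the meantime, and only merges with the most recently formed cluster need to be considered.

While the agent moves, some bead is at squared distance at most $0.81$. By Lemmas~\ref{lem:steer} and~\ref{lem:separate}, the run must merge the agent with a prescribed bead or with the marker it probes. So the agent passes through the clock and reaches the next task.

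\emph{Gate and probe tasks.} A gate task is completed as prescribed, and so is a probe task whose marker is gone. Suppose the marker is present. At the end of the outward trip it would be at squared distance $1/4+O(\theta)$, while all beads are at squared distance at least $0.797$. So it absorbs the agent by then, before the eraser is reached. This moves the marker by at most $\theta^2$.

\emph{Leaf tasks.} The agent ends as a leaf. Consider any newly formed non-root node. If it is a left child, it is at squared distance at least $1.04$ from everything, and the task ends. If it is a right child, its sibling is at squared distance at most $0.91$ and everything else is at least $1.04$ away. So the two merge. They have equal weights and therefore form their parent. The last leaf of a tree thus produces the root. If the root is a token, the task ends.

\emph{Extraction.} Suppose the root is the query of gate $\tau$. Some token is present, so by the table the query merges with a token. Its ideal squared distance to token $\sigma$ is exactly
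\[
0.9+\mu^2+2\mu^2\big(1-\langle v_\tau,v_\sigma\rangle/d\big).
\]
By~\eqref{eq:ideal}, the chosen $\sigma$ maximizes $\langle v_\tau,v_\sigma\rangle/d$ up to an additive $(3\eps+O(\theta))/(2\mu^2)=O(\eps)$.

By the table, the resulting pair can merge only with fixtures of gate $\tau$. Its ideal position has coefficient $\mu/(2\sqrt r)$ on each $f_{j,\sigma_j}$. So for some number $\Delta$, its ideal squared distance is
\[
\Delta-\frac{\mu^2}{\sqrt r}\ \text{ to the markers $(j,\sigma_j)$},\qquad
\Delta-\frac{\mu^2}{2\sqrt r}\ \text{ to the sink},\qquad
\Delta\ \text{ to the other markers of $\tau$}.
\]
These gaps are $\Omega(\sqrt\eps)$, which exceeds $3\eps+O(\theta)$. Hence the pair absorbs exactly the markers $(j,\sigma_j)$, moving by at most $\theta^2$ in total. It then merges with the sink, which moves by at most $\theta^2$, and the task ends.
\end{proof}

We conclude this section by decoding the dendrogram.

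\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Each weighted point has norm $O_*(1)$ and has $O_*(1)$ nonzero coordinates outside $\R^d$. All initial distances are at least $1$. So we can apply Lemma~\ref{lem:realize}. Each point is determined by a few indices, which are assigned by prefix sums, and its weight follows from a recurrence of length $O_*(\log T)$. This gives the bounds on work and depth for the construction.

By Lemma~\ref{lem:run}, a NAND gate has value $0$ exactly when its chain of priority $1$ is run. Let $y$ be the head of that chain. Its copies form a node of the dendrogram. If the chain is run, the parent of this node contains a spark point and has weight $W^*+\lfloor\theta W^*\rfloor$. Otherwise $y$ is untouched until all tasks are done. By then every spark lies in a cluster of weight more than $W^*$, so the parent either contains no spark point or is heavier. These tests reduce to subtree sums.
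\end{proof}

\section{From ANNS Programs to Store Circuits}\label{sec:programs}

In this section we remove Euclidean geometry and random-access memory from a program.

\begin{theorem}[Reduction of ANNS Programs to Store Circuits]\label{thm:program}
There is an absolute constant $K'$ such that the following holds for all sufficiently small $\gamma\ge\eps$. A $(1+K'\gamma)$-ANNS program and an input on which it takes at most $N$ steps can be converted, in time $N^{1+O(\eps)}$, into a store circuit with $N^{1+O(\eps)}$ gates and dimension $O_*(\log N)$. With probability at least $1-1/N$, in every evaluation with slack $\gamma$, designated NAND gates hold the output of an execution of the program. If the program uses no ANNS operations, the conversion is deterministic and has depth $\polylog(N)$.
\end{theorem}

The HAC algorithm sees the entire instance, so the answers it chooses may depend on all our random bits. We therefore cannot draw fresh randomness as the program proceeds, as is done in~\cite{centroid}. Instead we use one random map that is correct for all possible points at once.

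A \emph{sign set} is a dynamic set of labelled vectors in $\{\pm1\}^L$. A query $y$ returns an element whose inner product with $y$ is within $6\gamma L$ of the maximum.

\begin{lemma}\label{lem:sign}
For a suitable $L=O_*(\log N)$, each operation of $(1+O(\gamma))$-approximate ANNS can be implemented by $N^\eps\cdot\polylog(N)$ RAM steps and operations on sign sets. The implementation uses one random table of $\polylog(N)$ bits. With probability at least $1-1/N$ it is correct for all sequences of operations and answers.
\end{lemma}

\begin{proof}
Pad the dimension to a perfect square $k=O_*(\log N)$. A dictionary answers queries that belong to the set. In all other cases the nearest neighbor has distance in $[R,2R)$ for one of $O_*(\log N)$ powers of two $R$. We keep a structure for each $R$ and return the closest of all candidates found. Fix $R$ and rescale so that $R=1$.

\emph{Cells.} Let $\Lambda=O_*(1)$ be a large integer. For $j=0,\dots,k-1$, assign a point $x$ to the grid cell with index vector $I_j(x)=\lfloor x\sqrt k/\Lambda+j/k\rfloor$, computed coordinatewise. Cells have diameter $\Lambda$. The identity $\sum_j\lfloor\alpha+j/k\rfloor=\lfloor k\alpha\rfloor$ gives
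\[
\frac1k\sum_j\|I_j(x)-I_j(u)\|_1\le\frac{\sqrt k}{\Lambda}\|x-u\|_1+1 .
\]
So if $D(x,u)\le2$, then for some $j$ their index vectors differ by at most $s=\lfloor2k/\Lambda\rfloor+1$ in $\ell_1$ norm. There are at most $2^s\binom{k+s}{s}$ such difference vectors, which is at most $N^\eps$ when $\Lambda$ is large enough. A query $u$ tries all $j$ and all these differences. It examines each resulting nonempty cell whose lowest corner is within $\Lambda+2$ of $u$. One of these cells contains the nearest neighbor.

\emph{Sketches.} Let $Z$ be the set of points of norm at most $\Lambda+3$ in the grid of side $1/(\lceil1/\eps\rceil\sqrt k)$. A volume bound gives $|Z|\le O(\Lambda/\eps)^k\le\poly(N)$. For a standard Gaussian vector $g$ and a uniform $U\in[0,1)$, map $z$ to the sign $(-1)^{\lfloor\langle g,z\rangle+U\rfloor}$. Averaged over $U$, the product of the signs of $z$ and $z'$ is the triangle wave $\frac8{\pi^2}\sum_{i\text{ odd}}i^{-2}\cos(\pi i\langle g,z-z'\rangle)$. Averaged also over $g$, it is $\psi(D(z,z'))$, where
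\[
\psi(x)=\frac8{\pi^2}\sum_{i\ge1\text{ odd}}i^{-2}e^{-\pi^2i^2x^2/2}.
\]
This function is decreasing for $x\ge0$, and its derivative is bounded away from zero on $[1/2,3]$. Let $H(z)\in\{\pm1\}^L$ consist of $L$ independent such signs. By Hoeffding's inequality and a union bound, for every large enough $L=O_*(\log N)$, with probability at least $1-1/(2N)$ we have
\[
\big|\langle H(z),H(z')\rangle/L-\psi(D(z,z'))\big|\le\eps\qquad\text{for all }z,z'\in Z.
\]
With the same probability, truncating the random numbers to $O_*(\log N)$ bits changes no value of $H$.

Each nonempty cell has a sign set, which we locate through a trie. To insert or query a point in a cell, we subtract the corner, round to $Z$ and apply $H$. Rounding moves a point by at most $\eps$. Let $x^*$ be the nearest neighbor of $u$, so that $1\le D(u,x^*)<2$, and let $x$ be the answer from an examined cell containing $x^*$. The value of $\psi$ at the rounded distance from $u$ to $x$ is at least its value at the rounded distance to $x^*$, minus $6\gamma+2\eps$. Hence $D(u,x)\le D(u,x^*)+O(\gamma)\le(1+O(\gamma))D(u,x^*)$.
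\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
Apply Lemma~\ref{lem:sign} and add the random table to the input. It remains to simulate the sign sets and the memory by a single store.

\emph{Sign sets.} Take $\poly(N)$ codewords $w_0,w_1,\ldots\in\{\pm1\}^L$ that are orthogonal to the all-ones vector $\mathbf 1$ and have pairwise inner products at most $L/4$. They are obtained from small-bias vectors by appending their negations and repeating, where we choose $L$ to be a multiple of the resulting length. We represent the element $y$ with label $i$ in set number $j$ by
\[
(y,w_i,w_j,w_j,w_j,w_j)\in\{\pm1\}^{d},\qquad d=6L .
\]
This vector has inner product $6L$ with itself. It has inner product at most $6L-3L/4$ with any vector that has a different label or set. So for $\gamma<1/8$, extracting with this vector deletes that element.

To query set $j$ with $y$, we extract with $(y,\mathbf1,w_j,w_j,w_j,w_j)$. An element $y'$ of set $j$ gives inner product $\langle y,y'\rangle+4L\ge3L$, and all other elements give at most $2L$. So the extracted element lies in set $j$ and is within $6\gamma L$ of the best one. A dictionary in memory, indexed by gate numbers, identifies the element, and we reinsert it.

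\emph{Memory.} By keeping the memory in a trie, we may assume that only the first $N^{1+O(\eps)}$ bit addresses are used. We reserve set $0$ for the memory and set $1$ for copies of one dummy element. The circuit is a sequence of rounds with identical layout. Each round has $\polylog(N)$ NAND gates that update the processor state, then two insert gates, and then one extract gate. At least one of the two insertions is a dummy, and a round that needs no extraction extracts a dummy.

The bit at address $i$ is represented by the element $\mathbf 1$ with label $i$ in set $0$. We insert it through the first or the second insert gate of a round, according to the value of the bit. The gate number returned on extraction then reveals that value. So a read or a write is one extraction followed by one insertion.

The first rounds load the initial memory, which is hard-wired. Each program step takes $\polylog(N)$ rounds, and the processor idles after halting. The last rounds read out the output. The total number of gates is $N^{1+O(\eps)}$, and all rounds can be generated in parallel.
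\end{proof}

\section{Completeness and Its Consequences}

Combining the previous two sections gives our main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=O(\eps)$, with $\gamma\ge\eps$, bound the slack in Theorem~\ref{thm:circuit}. The hidden constant does not depend on the dimension of the circuit. Apply Theorem~\ref{thm:program} with this $\gamma$, pad the circuit to at least $N$ gates, and apply Theorem~\ref{thm:circuit}. The simulated answers are $(1+O(\eps))$-approximate, and the size and construction time are $N^{1+O(\eps)}$. Take $K$ larger than these absolute constants.
\end{proof}

Formally, let $\dH(\eps)$ be the supremum of all $\delta\le1$ such that, for every $C$, a randomized algorithm computes $(1+\eps)$-approximate Centroid-Linkage HAC in time $O_*(n^{2-\delta})$ on distinct points with $C\log n$ integer coordinates of $C\log n$ bits. Let $\dN(\eps)$ be the supremum of all $\delta\le1$ such that, for every $(1+\eps)$-ANNS program, a randomized algorithm finds the output of an execution in time $O_*(N^{2-\delta})$.

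\begin{corollary}[Equivalence of Exponents]\label{cor:exp}
For $\eps\le\eps_0$ we have $\dH(3\eps)\ge\dN(\eps)$ and $\dN(K\eps)\ge\dH(\eps)-2K\eps$.
\end{corollary}

\begin{proof}
The second inequality follows from Theorem~\ref{thm:main}, since $(1+K\eps)(2-\delta)\le2-\delta+2K\eps$ for $\delta\ge0$.

For the first we use~\cite[Theorem 4]{centroid}. For polynomial aspect ratio, it computes $c(1+\eps)$-approximate HAC with $\tilde O(n)$ steps and operations of $c$-approximate dynamic ANNS, whichever valid answers are given. Its queries may exclude one point, which we simulate by deleting and reinserting that point. Distinct centroids of integer points are at least $n^{-2}$ apart. So scaling by $n^3$ and rounding to integers distorts their distances by a factor $1\pm o(1)$. This makes the algorithm a $(1+\eps)$-ANNS program, with approximation factor $(1+\eps)^2(1+o(1))\le1+3\eps$.
\end{proof}

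\begin{corollary}[Parallel Depth]\label{cor:depth}
Let $\eps\le\eps_0$. Suppose $(1+\eps)$-approximate Centroid-Linkage HAC, in logarithmic dimension and with polynomial aspect ratio, can be computed with polynomial work and depth $n^{1-2K\eps}$. Then every word-RAM algorithm that takes $N$ steps can be simulated with $\poly(N)$ work and depth $O_*(N^{1-K\eps})$.
\end{corollary}

\begin{proof}
Without ANNS operations, the reduction and the decoding are deterministic and have polylogarithmic depth. Moreover $(1+K\eps)(1-2K\eps)\le1-K\eps$.
\end{proof}

\begin{corollary}[Dynamic Maintenance]\label{cor:dynamic}
Let $\eps\le\eps_0$. For infinitely many $n$ there is a sequence of insertions and deletions, on at most $n$ points of logarithmic dimension and polynomial aspect ratio, for which maintaining any $(1+\eps)$-approximate dendrogram takes $n^{1-O(\eps)}$ amortized pointer changes per update.
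\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:circuit} to a path of $T$ one-input NAND gates. Give the first gate an input wire whose head no chain erases. Deleting the $T^{O(\eps)}$ copies of this head from the input has the same effect as erasing it, so it flips the value of every gate.

Take any approximate dendrograms of the two inputs. For each gate of value $0$ in one of them, consider the cluster used in decoding, which has weight $W^*+\lfloor\theta W^*\rfloor$. These clusters belong to different agents, so they are disjoint. By the decoding argument, none of them is a cluster of the other dendrogram. So at least $\lfloor T/2\rfloor$ disjoint subtrees must each have a pointer changed. Alternating between the two inputs gives the bound, since $T\ge n^{1-O(\eps)}$.
\end{proof}

\section{Conclusion}

We showed that, in logarithmic dimension, $(1+\eps)$-approximate Centroid-Linkage HAC is as hard as any computation with dynamic approximate nearest-neighbor search, up to a constant factor in $\eps$ and a factor $N^{O(\eps)}$ in size. In this sense the adaptive data structure in the algorithm of~\cite{centroid} is essential. Our construction says nothing about large approximation factors, and it would be interesting to know how large $\eps_0$ can be. It also remains open whether the equivalence extends to programs that compute their queries in dimension much larger than $\log N$.

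\appendix
\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

Let $B=O_*(1)$ bound the $\ell_1$ norm of the part of each point that lies in $\R^M$. By convexity the same bound holds for every centroid. Use the small-bias construction with $\eta=\eps^2/(8B^2)$ to map the $M$ basis vectors to unit vectors of dimension $O_*(\log n)$, with pairwise inner products at most $\eta$ in absolute value. Extend this map linearly and leave $\R^d$ unchanged. The map commutes with taking centroids. It changes the squared distance between any two centroids by at most $\eta(2B)^2=\eps^2/2$.

Round all coordinates to multiples of $n^{-3}$. Replace a point of weight $w$ by $w$ copies, spaced $n^{-3}$ apart along one new axis. These two steps change squared distances between centroids of whole groups of copies by $o(1)$, so the total error is at most $\eps^2$. Scaling by $n^3$ at the end makes all coordinates integers.

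As long as the copies of some point are not all merged, the minimum distance is at most $n^{-2}$. Clusters of copies of different points are at distance at least $1/2$. So a $(1+\eps)$-approximate run first merges the copies of each point. Afterwards, suppose that the minimum squared distance in the weighted instance is $\Delta\le1$. Then the merged pair has squared distance, in the weighted instance, at most $(1+\eps)^2(\Delta+\eps^2)+\eps^2\le\Delta+3\eps$. Each output point is computed independently in $\polylog(n)$ time after a prefix sum over the weights. \qed

\end{document}
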